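\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[textwidth=16cm,textheight=22cm]{geometry}

\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Na}{\mathcal N}
\newcommand{\Gr}{\mathcal G}
\newcommand{\Po}{\mathcal P}
\newcommand{\Ha}{\mathcal H}
\newcommand{\In}{\mathcal I}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{center}
{\Large\bf Polynomial representation for orthogonal projections onto subspaces of extensive-form games with rectangular information or independent beliefs}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

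\noindent\underline{\bf Abstract.}
The space of finite strategic-form games is the orthogonal sum of the pure potential, nonstrategic and pure harmonic subspaces. For the conventional inner product, Zhang wrote the corresponding projections as polynomials in $n$ averaging matrices, one for each player. We extend this theorem to games on a fixed finite timeable tree with chance moves and imperfect information. The inner product is given by arbitrary positive player weights and a completely mixed reference profile. Suppose that every information set is rectangular or, under perfect recall, has independent beliefs. We prove that one polynomial, depending only on the weights, then gives the projections and the potential functions, and we compute the $n$ matrices to be substituted into it. The hypothesis holds for all timeable two-player trees with perfect recall and for all trees with perfect information. For the uniform reference profile it also holds, with any number of players, for Bayesian games with correlated types and for models of observed actions and of separate noisy monitoring, provided that the available actions are publicly known. In strategic form we recover Zhang's theorem and obtain a closed form for the inner product of Candogan et al. Some hypothesis is necessary. The formula holds for all weights if and only if the $n$ matrices commute, and for general three-player trees the degree of a polynomial representation is unbounded.

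\section{Introduction}

In a potential game, a single function records the gain of every unilateral deviation. Such games go back to Rosenthal \cite{Ros} and Monderer and Shapley \cite{MS}, and finite ones always have pure Nash equilibria. It is therefore useful to find the potential game nearest to a given game. Candogan et al.\ \cite{CMOP} treat this problem by splitting the space of strategic-form games orthogonally as
\begin{equation}\label{eq:dec}
\Gr=\Po\oplus\Na\oplus\Ha .
\end{equation}
The summands consist of the pure potential, nonstrategic and pure harmonic games. The potential games form $\Gr_P=\Po\oplus\Na$, and the harmonic games form $\Gr_H=\Na\oplus\Ha$.

The projections in \cite{CMOP} involve Moore--Penrose inverses. For the conventional inner product, Zhang \cite[Theorems 5.5--5.7]{Zhang} eliminates these inverses. The projections and the potential functions are expressed through an explicit polynomial in the $n$ matrices that average over one player's strategy. That paper also points out that no closed form is given in \cite{CMOP} for the weighted inner product used there, beyond two players.

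Other work describes bases of the subspaces \cite{CLZQ}, more general inner products \cite{APSV}, continuous strategy sets and further subspaces \cite{HR}, and graphical games \cite{ACF}. These decompositions all act on the strategic form. Potentials for Bayesian games and for games with perfect information are studied in \cite{FMBT} and \cite{Kuk}, respectively. We know of no earlier closed form for the projections in the space of games on a fixed tree.

One can apply the formula of \cite{Zhang} to the strategic form of a tree, but this has two defects. The matrices can be exponentially larger than the tree. More seriously, the resulting payoffs can depend on actions that are never played, so that they do not define a game on the tree (Example \ref{ex:pd}). In this paper the tree and the information are fixed, and only the terminal payoffs vary. Throughout, the tree is \emph{timeable}, which means that its information sets can be put in chronological order. The inner product is defined by positive player weights and a completely mixed reference profile. We prove the following.
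\begin{enumerate}
\item[(i)] On every such tree, a potential game has a potential that is itself a payoff function on the tree. Hence \eqref{eq:dec} is determined by $n$ projections $E_1,\dots,E_n$, one for each player (Theorems \ref{thm:pot} and \ref{thm:dec}).
\item[(ii)] Suppose that each information set is rectangular or, under perfect recall, has independent beliefs. Then we compute the $E_i$ explicitly. The five projections and the potential functions are given by a polynomial in the $E_i$ whose coefficients depend only on the weights (Theorem \ref{thm:main}). This covers all two-player trees with perfect recall and the $n$-player classes of Proposition \ref{prop:classes}. A single simultaneous move gives the theorem of \cite{Zhang}, now also for the inner products of \cite{CMOP,APSV}.
\item[(iii)] The formula is valid for all weights exactly when the $E_i$ commute. When a last player reacts to a full-support signal about a simultaneous move, this happens exactly when beliefs are independent. For some three-player trees with $|Z|$ terminal nodes, every polynomial representation has degree at least $\sqrt{|Z|}-4$ (Theorem \ref{thm:limit}).
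\end{enumerate}

Several ingredients are classical. We use the Hoeffding decomposition \cite{Hoe}, in the manner of Sandholm's test for potential games \cite{San}, and the sequences of the sequence form \cite{vS}. We obtain the polynomial by integrating a heat kernel, as for discrete Green's functions \cite{CY}; see \cite{ST} for the use of such Green's functions in cooperative games. In strategic form this last step is all that is needed. On a tree the $E_i$ are no longer averages over a coordinate, and they need not commute. The key tool is a common orthogonal decomposition of their images, which we construct at each information set separately.

Section \ref{sec:pre} collects the linear algebra, and Section \ref{sec:games} defines the space of games on a tree. Section \ref{sec:proj} determines its subspaces. Section \ref{sec:poly} contains the polynomial representation, its limits and some examples. Section \ref{sec:con} concludes.

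\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

\begin{itemize}
\item $N=\{1,\dots,n\}$: the set of players, where $n\ge2$
\item $w_1,\dots,w_n$: positive weights, with $w(T)=\sum_{i\in T}w_i$ for $T\subseteq N$
\item $\R^Y$: the real functions on a finite set $Y$
\item $\one_B$: the indicator function of a set $B$
\item $\Id$: the identity map
\item $\im A$, $A^*$, $A^\sharp$: the image, adjoint and group inverse of $A$
\end{itemize}

\subsection{Euclidean spaces and orthogonality}

A probability distribution $\nu$ on a finite set defines the Euclidean space $L^2(\nu)$ of functions on its support, with inner product $\sum_y\nu(y)f(y)g(y)$. All projections below are orthogonal. A product of commuting projections is the projection onto the intersection of their images.

Let $\mu_I$ be a positive distribution on a finite set $A_I$, for $I$ in a finite index set $\In$. Put $\mu=\bigotimes_I\mu_I$ and
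\[
G_I=\Big\{g\in\R^{A_I}:\ \sum_a\mu_I(a)g(a)=0\Big\}.
\]
Expanding the tensor product of the splittings $L^2(\mu_I)=\R\one\oplus G_I$ gives the following.

\begin{proposition}[Hoeffding decomposition]\label{prop:hoe}
The space $L^2(\mu)$ is the orthogonal sum, over $C\subseteq\In$, of the spaces spanned by the functions $s\mapsto\prod_{I\in C}g_I(s_I)$ with $g_I\in G_I$. Write $F_C$ for the corresponding components of $F$. Then $F$ does not depend on the coordinates in $\In'\subseteq\In$ iff $F_C=0$ whenever $C\cap\In'\neq\emptyset$.
\end{proposition}

\subsection{Group inverses}

The group inverse of a self-adjoint map vanishes on its kernel and inverts it on its image. For every linear map $D$ between Euclidean spaces, $D(D^*D)^\sharp D^*$ is the projection onto $\im D$; see, e.g., \cite[Propositions 2.3 and 2.5]{Zhang}.

Let $E_1,\dots,E_n$ be projections on one Euclidean space. Put $D_i=\Id-E_i$ and $L=\sum_iw_iD_i$. Let $E_T$ be the product of the $E_i$, $i\in T$, in increasing order, with $E_\emptyset=\Id$. Define
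\begin{equation}\label{eq:X}
X=\sum_{T\subsetneq N}c_T\,(E_T-E_N),\qquad
c_T=\sum_{T'\subseteq T}\frac{(-1)^{|T'|}}{w(T')+w(N\setminus T)} .
\end{equation}

\begin{proposition}\label{prop:X}
One has
\begin{equation}\label{eq:int}
X=\int_0^\infty\big(e^{-tw_1D_1}\cdots e^{-tw_nD_n}-E_N\big)\,dt .
\end{equation}
If the $E_i$ commute, then $X=L^\sharp$. If all weights equal $1$, then $c_T^{-1}=(n-|T|)\binom n{|T|}$.
\end{proposition}

\begin{proof}
Since $e^{-tw_iD_i}=e^{-tw_i}\Id+(1-e^{-tw_i})E_i$, the product in \eqref{eq:int} equals $\sum_Tp_T(t)E_T$, where
\[
p_T(t)=e^{-tw(N\setminus T)}\prod_{i\in T}(1-e^{-tw_i}).
\]
We have $\sum_Tp_T=1$, and $\int_0^\infty p_T\,dt=c_T$ for $T\ne N$. This proves \eqref{eq:int}. If the $E_i$ commute, the product is $e^{-tL}$ and $E_N$ is the projection onto $\bigcap_i\ker D_i=\ker L$. Integration on each eigenspace of $L$ then gives $X=L^\sharp$. For unit weights, the substitution $y=e^{-t}$ gives the beta integral $c_T=\int_0^1y^{n-|T|-1}(1-y)^{|T|}\,dy$.
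\end{proof}

\section{Finite games in extensive form}\label{sec:games}

A \emph{form} consists of the following data.
\begin{enumerate}
\item A finite rooted tree with set $Z$ of terminal nodes. The child of a node $h$ reached by the action $a$ is written $ha$.
\item A set of nonterminal chance nodes, each with a positive distribution on its children.
\item A partition $\In$ of the other nonterminal nodes into information sets. Each $I\in\In$ has an owner $o(I)\in N$ and an action set $A_I$ common to its nodes, with $|A_I|\ge2$.
\end{enumerate}
All forms in this paper are \emph{timeable} \cite{JSC}: there is a linear order on $\In$ such that $I<J$ whenever a node of $I$ is a proper ancestor of a node of $J$. We fix such an order. In particular, no path meets an information set twice. Perfect recall is assumed only where it is stated. A node $h$ \emph{passes} $I$ if it has a proper ancestor in $I$, and $a_I(h)$ then denotes the action taken there. For $C\subseteq\In$, let $o(C)$ be the set of owners of the members of $C$.

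A \emph{game} on the form is a vector $u=(u_1,\dots,u_n)$ in $\Gr=(\R^Z)^n$. A pure strategy profile is an element $s$ of $S=\prod_IA_I$, and player $i$ controls $s^i=(s_I)_{o(I)=i}$. For $f\in\R^Z$, let $\bar f(s)$ be the expectation of $f$ when $s$ is played. The game $u$ is \emph{nonstrategic} if, for each $i$, the function $\bar u_i$ does not depend on $s^i$. It is \emph{potential}, with potential $\Phi\in\R^S$, if each $\bar u_i-\Phi$ does not depend on $s^i$. These are the usual notions, applied to the strategic form. They define subspaces $\Na\subseteq\Gr_P\subseteq\Gr$.

Fix a positive \emph{reference distribution} $\mu_I$ on each $A_I$. Let $\pi(h)$ be the probability of reaching $h$ when the players use these distributions. We use the inner products
\[
\langle f,g\rangle=\sum_{z\in Z}\pi(z)f(z)g(z)\quad\text{on }\R^Z,\qquad
\langle u,v\rangle=\sum_{i=1}^nw_i\langle u_i,v_i\rangle\quad\text{on }\Gr .
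\]
Put $\Po=\Gr_P\cap\Na^\perp$, $\Ha=\Gr_P^\perp$ and $\Gr_H=\Na\oplus\Ha$. The projection onto a subspace $\mathcal V$ of $\Gr$ is denoted by $P_{\mathcal V}$. The \emph{belief} $\pi_J$ at $J\in\In$ is the distribution on the nodes of $J$ that is proportional to $\pi$.

\begin{remark}\label{rem:sf}
A strategic form with $k_1,\dots,k_n$ strategies is the tree in which the players move once each and observe nothing. Then $Z=S$ and $\pi=\mu$. With uniform $\mu$, the weights $w_i=1$ and $w_i=k_i$ give the inner products of \cite{Zhang} and \cite{CMOP}, respectively, up to a constant factor. The $(\boldsymbol\mu,\boldsymbol\gamma)$-decomposition of \cite{APSV} is obtained by taking the normalized measures $\mu^i$ as references and their total masses as weights, after replacing $u_i$ by $\gamma^iu_i$.
\end{remark}

\section{Orthogonal projections onto subspaces of extensive-form games}\label{sec:proj}

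The results of this section hold for every timeable form.

\subsection{Subspaces of nonstrategic games}

For $g\in G_I$ and a node $h$, put $g^\circ(h)=g(a_I(h))$ if $h$ passes $I$, and $g^\circ(h)=0$ otherwise. Define subspaces of $\R^Z$ by
\[
V_C=\spn\Big\{\prod_{I\in C}g_I^\circ:\ g_I\in G_I\Big\},\qquad
R_i=\sum_{C:\ i\in o(C)}V_C .
\]
From now on, $D_i$ is the projection onto $R_i$ and $E_i=\Id-D_i$. These maps do not depend on the weights. We define $L$ and $X$ from them as in Section \ref{sec:pre}. In a strategic form, $E_i$ is the average over the strategy of player $i$. For uniform $\mu$ it is the matrix $\mathbf e_i/k_i$ of \cite{Zhang}.

\begin{theorem}\label{thm:non}
For $f\in\R^Z$ and $C\subseteq\In$, one has $\bar f_C=0$ iff $f\perp V_C$. Consequently $\Na=R_1^\perp\times\dots\times R_n^\perp$ and $P_\Na=E_1\oplus\dots\oplus E_n$.
\end{theorem}

\begin{proof}
The probability of $z$ under $s$ is
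\[
\pi(z)\prod_{I:\ z\text{ passes }I}\frac{\one_{\{s_I=a_I(z)\}}}{\mu_I(s_I)} .
\]
Multiply it by $\mu(s)\prod_{I\in C}g_I(s_I)$ and sum over each coordinate of $s$. A coordinate $I\in C$ contributes the factor $g_I^\circ(z)$, and any other coordinate contributes $1$. Hence
\[
\sum_s\mu(s)\bar f(s)\prod_{I\in C}g_I(s_I)=\Big\langle f,\prod_{I\in C}g_I^\circ\Big\rangle .
\]
All the assertions now follow from Proposition \ref{prop:hoe}.
\end{proof}

We next split $R_i$ according to information sets. For $F\in\R^J\otimes G_J$, consider the function on $Z$ that equals $F(h,a)$ at and below $ha$, for $h\in J$ and $a\in A_J$, and vanishes elsewhere. These functions form a subspace $U_J$. Up to a constant factor in the inner product, it is $L^2(\pi_J)\otimes G_J$. The projection $\Delta_J$ onto $U_J$ is given by
\[
(\Delta_Jf)(h,a)=\hat f(ha)-\hat f(h),
\]
where $\hat f(h)$ is the expectation of $f$ under $\pi$, given that $h$ is reached. For fixed $J$, define subspaces of $L^2(\pi_J)$ by
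\begin{equation}\label{eq:W}
W_C=\spn\Big\{\prod_{I\in C}g_I^\circ\Big|_J:\ g_I\in G_I\Big\},\qquad
W_{i,J}=\sum_{C:\ i\in o(C\cup\{J\})}W_C .
\end{equation}
Let $D_{i,J}$ be the projection of $L^2(\pi_J)$ onto $W_{i,J}$. Note that
\begin{equation}\label{eq:nest}
W_{i,J}\subseteq W_{o(J),J}\qquad\text{for all }i .
\end{equation}

\begin{proposition}\label{prop:local}
The spaces $U_J$ are mutually orthogonal, $V_C\subseteq U_{\max C}$ for $C\ne\emptyset$, and
\begin{equation}\label{eq:local}
E_i=\Id-\sum_{J\in\In}(D_{i,J}\otimes\Id)\,\Delta_J .
\end{equation}
\end{proposition}

\begin{proof}
Let $I<J$. No node of $I$ lies at or below a node $h\in J$. Thus a member of $U_I$ is constant below $h$, while a member of $U_J$ has conditional mean zero there. This gives $U_I\perp U_J$. It also gives $V_{C\cup\{J\}}=W_C\otimes G_J\subseteq U_J$ when all members of $C$ precede $J$. For any other $C$ we have $W_C=0$, because no node of $J$ passes a set $I\ge J$. Hence $R_i$ is the orthogonal sum of the spaces $W_{i,J}\otimes G_J$, which is \eqref{eq:local}.
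\end{proof}

\subsection{Subspaces of potential games}

In strategic form, a potential game is the sum of a game with identical payoffs and a nonstrategic game \cite{FMBT}. On a timeable form, both summands can be chosen on the same tree.

\begin{theorem}\label{thm:pot}
A game $u$ is potential iff there is $\phi\in\R^Z$ such that $u_i-\phi\perp R_i$ for all $i$. For every such $\phi$, the function $\bar\phi$ is a potential.
\end{theorem}

\begin{proof}
Given such a $\phi$, Theorem \ref{thm:non} shows that $\bar u_i-\bar\phi$ does not depend on $s^i$. Conversely, let $\Phi$ be a potential of $u$. Then $(\bar u_i)_C=\Phi_C$ for $i\in o(C)$. By Theorem \ref{thm:non}, $u_i-u_j\perp V_C$ for all $i,j\in o(C)$. Put $\phi=\sum_J\Delta_Ju_{o(J)}$. If $\chi\in V_C$, $i\in o(C)$ and $J=\max C$, then Proposition \ref{prop:local} gives
\[
\langle\phi,\chi\rangle=\langle u_{o(J)},\chi\rangle=\langle u_i,\chi\rangle .
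\]
Hence $u_i-\phi\perp R_i$.
\end{proof}

\subsection{Decomposition of the space of games}

Define $D:\R^Z\to\Gr$ by $Df=(D_1f,\dots,D_nf)$. Then $D^*u=\sum_iw_iD_iu_i$ and $D^*D=L$.

\begin{theorem}\label{thm:dec}
One has $\Po=\im D$ and $P_\Po=DL^\sharp D^*$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:pot}, $\Gr_P$ is the sum of $\Na$ and the space of games $(\phi,\dots,\phi)$. Since $(\phi,\dots,\phi)-D\phi\in\Na$, we get $\Gr_P=\im D+\Na$. Finally $\im D\perp\Na$ by Theorem \ref{thm:non}.
\end{proof}

\begin{remark}\label{rem:gram}
Put $\kappa_I(z,z')=\one_{\{a_I(z)=a_I(z')\}}/\mu_I(a_I(z))-1$ if both $z$ and $z'$ pass $I$, and $\kappa_I(z,z')=0$ otherwise. This is the sum of $g^\circ(z)g^\circ(z')$ over an orthonormal basis of $G_I$. Hence the $|Z|\times|Z|$ matrix with entries
\[
\prod_I\big(1+\kappa_I(z,z')\big)-\prod_{I:\ o(I)\ne i}\big(1+\kappa_I(z,z')\big)
\]
is the sum of $\chi\chi^T$ over a spanning family of $R_i$, and so its image is $R_i$. All five projections can therefore be computed with a number of arithmetic operations polynomial in $n$ and the size of the tree. This method requires solving linear systems, which the next section avoids.
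\end{remark}

\section{Polynomial representation for orthogonal projections}\label{sec:poly}

By Propositions \ref{prop:X} and \ref{prop:local}, it remains to compute $D_{1,J},\dots,D_{n,J}$ for each $J$ and to prove that they commute. We do so under either of two conditions on $J$.

\subsection{Projections at rectangular information sets}

\begin{definition}\label{def:rect}
An information set $J$ is \emph{rectangular} if all its nodes are preceded by the same number $d$ of player moves, and $J$ can be identified with a product $\Xi_0\times\dots\times\Xi_d$ so that the following hold.
\begin{enumerate}
\item[(R1)] The belief $\pi_J$ is a product $\nu_0\otimes\dots\otimes\nu_d$.
\item[(R2)] Each information set $I$ passed by a node of $J$ has an \emph{index} $r\ge1$: on the way to $J$, it occurs only as the $r$-th player move. The nodes of $J$ that pass $I$ form a box $B_0\times\dots\times B_{r-1}\times\Xi_r\times\dots\times\Xi_d$.
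\item[(R3)] The action $a_r$ of the $r$-th player move is a function of the coordinate $\xi_r\in\Xi_r$. Either this function is constant, or all information sets of index $r$ have the same action set $A_r$ and the same reference distribution $\mu_r$.
\end{enumerate}
\end{definition}

No condition is imposed on $\nu_0$ or on the sets $B_0$. Thus the players' information about the coordinate $\xi_0$ may be correlated in any way.

\begin{proposition}\label{prop:classes}
All information sets are rectangular in each of the following cases.
\begin{enumerate}
\item[(a)] \emph{Perfect information.} Every information set is a single node.
\item[(b)] \emph{Observed actions.} Each stage of play consists of a chance move, whose law may depend on the whole past, followed by simultaneous player moves. The movers, their action sets and their reference distributions are determined by the list of action profiles of the earlier stages. A mover's information consists of this list and an arbitrary function of the chance outcomes so far. The case of one stage contains strategic forms and Bayesian games with an arbitrary prior.
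\item[(c)] \emph{Separate monitoring.} Chance draws a state from an arbitrary prior. A fixed sequence of player moves follows, each with a fixed action set and reference distribution. After each move, chance draws one signal for every later move, from an arbitrary joint law that depends only on the action just taken. The information at a move consists of a function of the state and the signals addressed to that move.
\end{enumerate}
\end{proposition}

\begin{proof}
In (a), let every $\Xi_r$ be a single point.

In (b), let $\xi_0$ list the chance outcomes and let $\xi_r=a_r$. The actions of earlier stages are constant on $J$. Those of the current stage are independent of one another and of $\xi_0$. Whether a node of $J$ passes a given information set depends only on $\xi_0$.

In (c), let $\xi_0$ be the state, and let $\xi_r$ consist of the $r$-th action and the signals about it. These variables are independent under $\pi$. Each information set is defined by separate conditions on the variables preceding it, so it is a box. A product distribution conditioned on a box is again a product, and an intersection of boxes is a box.
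\end{proof}

Fix a rectangular $J$. Call $C\subseteq\In$ \emph{compatible} if some node of $J$ passes all members of $C$. These members then have distinct indices, which form a set $\rho(C)\subseteq\{1,\dots,d\}$. The nodes of $J$ that pass all of them form a nonempty box $B_0\times\dots\times B_d$. By (R2),
\begin{equation}\label{eq:later}
B_r\text{ depends only on the members of }C\text{ of index greater than }r .
\end{equation}

For a compatible $C$ and $r\ge1$ we define two projections on $L^2(\nu_r)$. Put $\alpha_r(a)=\nu_r(B_r\cap\{a_r=a\})$. The first projection $K_r$ replaces a function by its $\nu_r$-average on each nonempty set $B_r\cap\{a_r=a\}$, and by zero outside $B_r$. The second projection $F_r$ is zero if $a_r$ is constant or omits some action of $A_r$ on $B_r$. Otherwise
\[
F_rf=\frac{\langle v_r,f\rangle}{\langle v_r,v_r\rangle}\,v_r,\qquad
v_r=\one_{B_r}\,\frac{\mu_r(a_r)}{\alpha_r(a_r)} .
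\]
Let $Q_0$ be the projection of $L^2(\nu_0)$ onto $\R\one_{B_0}$, and put
\begin{equation}\label{eq:Pi}
\Pi_C=Q_0\otimes Q_1\otimes\dots\otimes Q_d,\qquad
Q_r=\begin{cases}K_r-F_r,&r\in\rho(C),\\ F_r,&r\notin\rho(C)\end{cases}\quad(r\ge1).
\end{equation}
If $C$ is not compatible, then $W_C=0$ and we put $\Pi_C=0$.

\begin{theorem}\label{thm:rect}
If $J$ is rectangular, the $\Pi_C$ are projections with mutually orthogonal images, and
\begin{equation}\label{eq:rect}
D_{i,J}=\sum_{C:\ i\in o(C\cup\{J\})}\Pi_C .
\end{equation}
In particular, the $D_{i,J}$ commute, and at most $|J|$ of the $\Pi_C$ are nonzero.
\end{theorem}

\begin{proof}
For $I$ of index $r$, put $\Gamma_r=\{g\circ a_r:\ g\in G_I\}\subseteq\R^{\Xi_r}$. By (R3), this space does not depend on $I$. Indeed, if $a_r$ is constant, it consists of all constants, because $|A_I|\ge2$.

First we identify the factors in \eqref{eq:Pi}. For compatible $C$ and $r\ge1$, we claim that
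\begin{equation}\label{eq:factors}
\im(K_r-F_r)=\one_{B_r}\Gamma_r,\qquad
\im F_r=\R\,\one_{B_r}(1-\gamma_r)\quad\text{for some }\gamma_r\in\Gamma_r .
\end{equation}
If an action is omitted on $B_r$, any function of the other actions extends to a function of mean zero. Then $\one_{B_r}\Gamma_r=\im K_r$, and we choose $\gamma_r$ equal to $1$ on $B_r$. Otherwise $v_r\in\im K_r$, and every $\varphi\in\R^{A_r}$ satisfies
\[
\langle v_r,\one_{B_r}\varphi(a_r)\rangle=\sum_a\mu_r(a)\varphi(a).
\]
So $\one_{B_r}\Gamma_r$ is the orthogonal complement of $v_r$ in $\im K_r$. Moreover $F_r\one_{B_r}=\one_{B_r}-(K_r-F_r)\one_{B_r}$ is nonzero. This proves \eqref{eq:factors}. In both cases $F_r$ and $K_r-F_r$ are projections with orthogonal images. By (R1), $\Pi_C$ is a projection.

Second we prove orthogonality. Let $C\ne C'$ be compatible, and let $r$ be the largest index at which they differ. If both have a member of index $r$, no node passes both of these members, so the two images have disjoint supports. Otherwise exactly one of them has such a member. By \eqref{eq:later} they have the same set $B_r$. The $r$-th factors of $\Pi_C$ and $\Pi_{C'}$ are then $K_r-F_r$ and $F_r$ in some order, and $\Pi_C\Pi_{C'}=0$.

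Third we compare spans. For compatible $C$, the space $W_C$ is spanned by the functions
\[
\chi=\one_{B_0\times\dots\times B_d}\prod_{r\in\rho(C)}g_r(\xi_r),\qquad g_r\in\Gamma_r .
\]
By \eqref{eq:factors}, $\im\Pi_C$ is spanned by the corresponding functions
\[
\tilde\chi=\chi\prod_{r\ge1,\ r\notin\rho(C)}\big(1-\gamma_r(\xi_r)\big).
\]
Each node of $J$ passes exactly one information set of index $r$. Therefore $\gamma_r(\xi_r)=\sum_Ig_I^\circ$ on $J$ for suitable $g_I\in G_I$, where $I$ runs over the sets of index $r$. Expanding the product shows that
\[
\tilde\chi-\chi\in\sum_{C'\supsetneq C}W_{C'} .
\]
Downward induction on $|C|$ now gives $\sum_{C'\supseteq C}W_{C'}=\sum_{C'\supseteq C}\im\Pi_{C'}$ for every $C$. The family of sets $C$ that defines $W_{i,J}$ in \eqref{eq:W} is closed under taking supersets. Hence \eqref{eq:rect} follows.
\end{proof}

\subsection{Projections at information sets with independent beliefs}

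Let $\sigma_l(h)$ be the sequence of pairs $(I,a)$ recording the moves of player $l$ on the way to $h$. The form has \emph{perfect recall} if $\sigma_{o(I)}$ has a constant value $\sigma(I)$ on each information set $I$. We then write $Ia$ for the sequence $\sigma(I)$ followed by $(I,a)$.

\begin{definition}\label{def:ind}
In a form with perfect recall, $J$ has \emph{independent beliefs} if $\sigma_1(h),\dots,\sigma_n(h)$ are independent when $h$ is drawn from $\pi_J$.
\end{definition}

For two players this is automatic, because the owner's sequence is constant on $J$.

Let $M_l$ be the space of functions $m$ on the sequences of player $l$ such that
\begin{equation}\label{eq:mart}
\sum_a\mu_I(a)\,m(Ia)=m(\sigma(I))\qquad\text{whenever }o(I)=l .
\end{equation}
Let $M_l^0=\{m\in M_l:\ m(\emptyset)=0\}$. For fixed $J$, let $\tau_l$ be the law of $\sigma_l$ under $\pi_J$. Let $\Lambda_l$ and $\Lambda_l^0$ be the projections of $L^2(\tau_l)$ onto the restrictions of $M_l$ and $M_l^0$ to the support of $\tau_l$.

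These projections are computed in two passes. Extend $f\in L^2(\tau_l)$ by zero to all sequences of $l$. Starting from the longest sequences, and with $I$ ranging over the information sets of $l$, put
\begin{equation}\label{eq:up}
\begin{aligned}
\eta_\sigma&=\tau_l(\sigma)+\sum_{I:\,\sigma(I)=\sigma}\eta_I,&\qquad
t_\sigma&=\frac1{\eta_\sigma}\Big(\tau_l(\sigma)f(\sigma)+\sum_{I:\,\sigma(I)=\sigma}\eta_It_I\Big),\\
\eta_I&=\Big(\sum_a\frac{\mu_I(a)^2}{\eta_{Ia}}\Big)^{-1},&
t_I&=\sum_a\mu_I(a)\,t_{Ia}.
\end{aligned}
\end{equation}
Here $t_\sigma=0$ if $\eta_\sigma=0$, and $\eta_I=0$ if some $\eta_{Ia}=0$. If $\eta_I>0$, put $\beta_{Ia}=\mu_I(a)\eta_I/\eta_{Ia}$. Otherwise choose $b$ with $\eta_{Ib}=0$ and put $\beta_{Ia}=\one_{\{a=b\}}/\mu_I(b)$. Given $m(\emptyset)$, define
\begin{equation}\label{eq:down}
m(Ia)=t_{Ia}+\beta_{Ia}\big(m(\sigma(I))-t_I\big).
\end{equation}

\begin{proposition}\label{prop:rec}
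On the support of $\tau_l$, the function \eqref{eq:down} equals $\Lambda_lf$ if $m(\emptyset)=t_\emptyset$, and it equals $\Lambda_l^0f$ if $m(\emptyset)=0$.
\end{proposition}

\begin{proof}
We must minimize $\sum_\sigma\tau_l(\sigma)(m(\sigma)-f(\sigma))^2$ subject to \eqref{eq:mart}. We claim that, given $m(\sigma)=y$, the least contribution of $\sigma$ and its extensions is $\eta_\sigma(y-t_\sigma)^2$ plus a term independent of $y$.

Suppose that this is known for all $Ia$ with $\sigma(I)=\sigma$. For each such $I$, put $x_a=m(Ia)-t_{Ia}$. We must minimize $\sum_a\eta_{Ia}x_a^2$ subject to $\sum_a\mu_I(a)x_a=y-t_I$. The minimum is $\eta_I(y-t_I)^2$, and it is attained at $x_a=\beta_{Ia}(y-t_I)$. This follows from the Cauchy--Schwarz inequality if $\eta_I>0$, and it is immediate otherwise. Different $I$ involve disjoint sets of variables. Adding their minima to $\tau_l(\sigma)(y-f(\sigma))^2$ proves the claim by induction. Finally, the value $m(\emptyset)$ is free in $M_l$ and is zero in $M_l^0$.
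\end{proof}

Let $K_J$ be the conditional expectation on $L^2(\pi_J)$ given $(\sigma_1,\dots,\sigma_n)$. Under independent beliefs, its image is $L^2(\tau_1)\otimes\dots\otimes L^2(\tau_n)$.

\begin{theorem}\label{thm:ind}
If the form has perfect recall and $J$ has independent beliefs, then
\begin{equation}\label{eq:ind}
D_{i,J}=\begin{cases}
(\Lambda_1\otimes\dots\otimes\Lambda_n)K_J,&i=o(J),\\
(\Lambda_1\otimes\dots\otimes\Lambda_i^0\otimes\dots\otimes\Lambda_n)K_J,&i\ne o(J).
\end{cases}
\end{equation}
In particular, the $D_{i,J}$ commute.
\end{theorem}

\begin{proof}
If $o(I)=l$ and $g\in G_I$, then $g^\circ$ is a function of $\sigma_l$, and this function lies in $M_l^0$. Conversely, for $m\in M_l^0$ put $g_I(a)=m(Ia)-m(\sigma(I))$. Then $g_I\in G_I$, and telescoping gives $m\circ\sigma_l=\sum_{o(I)=l}g_I^\circ$.

Consider a product of factors $g_I^\circ$ over distinct information sets of $l$, and let $I'$ be the last of these sets. On nodes that pass $I'$, the other factors are determined by $\sigma(I')$. So the product is a constant multiple of $g_{I'}^\circ$.

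Now group the factors in \eqref{eq:W} by owner. Since $M_l=\R\one+M_l^0$, the space $W_{o(J),J}$ is spanned by the functions $\prod_lm_l(\sigma_l)$ with $m_l\in M_l$. For $i\ne o(J)$, the space $W_{i,J}$ is spanned by those with $m_i\in M_i^0$. Independence gives \eqref{eq:ind}. The maps commute because $\im\Lambda_l^0\subseteq\im\Lambda_l$.
\end{proof}

\subsection{Polynomial representation for the projections and for potential functions}

We can now state the main result.

\begin{theorem}\label{thm:main}
Consider a timeable form with positive reference distributions and positive weights. Suppose that each information set is rectangular or, if the form has perfect recall, is either rectangular or has independent beliefs. Then $E_1,\dots,E_n$ are given by \eqref{eq:local} together with \eqref{eq:rect} or \eqref{eq:ind}, and they commute. With $X$ the polynomial \eqref{eq:X},
\[
\begin{aligned}
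P_\Po&=\big[\,w_j(\Id-E_i)\,X\,(\Id-E_j)\,\big]_{i,j=1}^n,&\qquad
P_\Na&=E_1\oplus\dots\oplus E_n,\\
P_\Ha&=\Id-P_\Po-P_\Na,&
P_{\Gr_P}&=P_\Po+P_\Na,\qquad P_{\Gr_H}=\Id-P_\Po .
\end{aligned}
\]
For a game $u$, put
\[
\phi=X\sum_{j=1}^nw_j(\Id-E_j)u_j .
\]
Then $\bar\phi$ is a potential of the nearest potential game $P_{\Gr_P}u$. In particular, it is a potential of $u$ whenever $u$ is a potential game.

The hypothesis holds for every timeable two-player form with perfect recall and for every form in Proposition \ref{prop:classes}.
\end{theorem}

\begin{proof}
By Theorems \ref{thm:rect} and \ref{thm:ind}, the maps $D_{1,J},\dots,D_{n,J}$ commute for each $J$. By Proposition \ref{prop:local}, the $E_i$ commute. Hence $X=L^\sharp$ by Proposition \ref{prop:X}, and $P_\Po=DXD^*$ by Theorem \ref{thm:dec}. Theorem \ref{thm:non} gives $P_\Na$, and the other three projections follow from \eqref{eq:dec}.

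The $i$-th payoff of $P_{\Gr_P}u$ is $D_i\phi+E_iu_i$. It differs from $\phi$ by $E_i(u_i-\phi)\in R_i^\perp$, so Theorem \ref{thm:pot} applies. The last assertion follows from Proposition \ref{prop:classes} and the observation after Definition \ref{def:ind}.
\end{proof}

\begin{remark}
For unit weights, Proposition \ref{prop:X} gives
\[
X=\sum_{T\subsetneq N}\frac{E_T}{(n-|T|)\binom n{|T|}}-\Big(\sum_{j=1}^n\frac1j\Big)E_N .
\]
On a strategic form with uniform $\mu$, Theorem \ref{thm:main} therefore gives the projections of \cite[Theorem 5.6]{Zhang} and the potential of \cite[Theorem 5.7]{Zhang}. If instead $w_i=k_i$, then $L$ is the Laplacian $\delta_0^*\delta_0$ of the game graph in \cite{CMOP}. So $\delta_0^\dagger=X\delta_0^*$, which is the closed form noted as missing in \cite[Section 5.3]{Zhang}.
\end{remark}

\subsection{Limits of polynomial representation}

A signal that depends jointly on the actions of two players can destroy the formula. In a \emph{signal form}, players $1,\dots,n-1$ simultaneously choose a profile $a$. Chance then draws a signal $y$ with probability $\theta_y(a)>0$. Player $n$ observes only $y$ and moves once. Such a form has perfect recall.

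\begin{theorem}\label{thm:limit}
\leavevmode
\begin{enumerate}
\item[(i)] On any timeable form with fixed reference distributions, $P_\Po=DXD^*$ holds for all positive weights iff $E_1,\dots,E_n$ commute.
\item[(ii)] On a signal form, the $E_i$ commute iff every information set has independent beliefs. This holds iff each $\theta_y$ is a product of functions of the individual actions.
\item[(iii)] For every $q\ge3$ there is a three-player signal form with uniform references and $|Z|=4q^2$ that has the following property for all positive weights. If the $(3,3)$ block of $P_\Po$ is a noncommutative polynomial in $E_1,E_2,E_3$, then the degree of this polynomial is at least $2q-4$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Commutation is sufficient by Proposition \ref{prop:X} and Theorem \ref{thm:dec}. Conversely, suppose that the formula holds for all weights. By \eqref{eq:nest} and \eqref{eq:local}, every $D_i$ preserves each space $W_{o(J),J}\otimes G_J$ and vanishes on the orthogonal complement of their sum. It is enough to prove commutation on one such space $Y$. Put $j=o(J)$.

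On $Y$ we have $D_j=\Id$ and $E_N=0$, and $L$ is invertible. Comparing the $(j,j)$ blocks of $DXD^*$ and $DL^\sharp D^*$, and using \eqref{eq:int}, we get
\[
\int_0^\infty e^{-tw_j}\prod_{m\ne j}e^{-tw_mD_m}\,dt=\Big(w_j\Id+\sum_{m\ne j}w_mD_m\Big)^{-1}\qquad\text{on }Y,
\]
with the product in increasing order. Let $i<l$ be different from $j$. Set $w_j=1$ and let all weights other than $w_i,w_l,w_j$ tend to zero. The mixed derivative in $w_i,w_l$ at zero is $2D_iD_l$ on the left and $D_iD_l+D_lD_i$ on the right. Thus $D_i$ and $D_l$ commute on $Y$.

(ii) Identify the information set $J$ that follows $y$ with the set of profiles $a$. Its belief is proportional to $\mu'\theta_y$, where $\mu'$ is the product of the first $n-1$ reference distributions. So $J$ has independent beliefs iff $\theta_y$ factors. The other players always have independent beliefs. Theorem \ref{thm:main} now shows that factorization implies commutation.

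For the converse, note that $W_{n,J}=\R^J$. For $i<n$, the space $W_{i,J}$ consists of the functions with reference mean zero in $a_i$. Its orthogonal complement consists of those $v$ for which $\theta_yv$ does not depend on $a_i$. Let $\lambda$ be the distribution proportional to $\mu'/\theta_y$. Up to a constant factor, $v\mapsto\theta_yv$ is an isometry from $L^2(\pi_J)$ onto $L^2(\lambda)$. It carries $\Id-D_{i,J}$ to the conditional expectation under $\lambda$ given the other actions $a_{-i}$.

If these $n-1$ projections commute, their product is the projection onto the constants. A function of $a_i$ alone is fixed by all factors except the $i$-th. So its conditional expectation given $a_{-i}$ is constant. Thus $a_i$ is independent of $a_{-i}$ under $\lambda$ for every $i$. Hence $\lambda$ is a product, and $\theta_y$ factors.

(iii) Give players $1$ and $2$ $q$ actions each, and give player $3$ two actions. Let $1,e_1,\dots,e_{q-1}$ be an orthonormal basis for the uniform distribution on $q$ points. Choose distinct $\varepsilon_1,\dots,\varepsilon_{q-1}\in(0,1)$ so small that
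\[
\lambda(a_1,a_2)=q^{-2}\Big(1+\sum_{r=1}^{q-1}\varepsilon_re_r(a_1)e_r(a_2)\Big)
\]
is positive. This distribution has uniform marginals. Use two signals $y,y'$, with $\theta_y=c/\lambda$ and $\theta_{y'}=1-\theta_y$, where $0<c<\min\lambda$. Then $|Z|=4q^2$.

Let $J$ follow $y$. Since $\dim G_J=1$, the proof of (ii) identifies $U_J$ with $L^2(\lambda)$. For each $r$, the plane with basis $e_r(a_1),e_r(a_2)$ is invariant under all $E_i$. In this basis,
\[
E_1=\begin{bmatrix}0&0\\ \varepsilon_r&1\end{bmatrix},\qquad
E_2=\begin{bmatrix}1&\varepsilon_r\\0&0\end{bmatrix},\qquad E_3=0 .
\]
Put $x=\varepsilon_r^2$. By idempotence and cyclic invariance of the trace, a monomial of degree at most $k$ has trace $0$, $2$ or $x^p$ on this plane, where $0\le p\le k/2$. The alternative and the exponent do not depend on $r$. So a polynomial of degree $k$ has trace $f(x)$, for a single polynomial $f$ of degree at most $k/2$.

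On the same plane, the $(3,3)$ block of $P_\Po$ is $w_3L^{-1}$. Its trace is $b/\ell(x)$, where
\[
b=w_3(w_1+w_2+2w_3),\qquad \ell(x)=(w_1+w_3)(w_2+w_3)-w_1w_2x .
\]
The polynomial $\ell f-b$ is nonzero, since it equals $-b$ at the root of $\ell$. It vanishes at the $q-1$ points $\varepsilon_r^2$. Hence $k/2+1\ge q-1$.
\end{proof}

\subsection{Illustrative examples}

\begin{example}\label{ex:pi}
Consider a form with perfect information. For $J=\{h\}$, let $T_h$ be the set of players who move at $h$ or on the way to $h$. Then $D_{i,J}=1$ for $i\in T_h$, and $D_{i,J}=0$ otherwise. Hence a game is potential iff, at each player node $h$, the increments $\Delta_Ju_i$ agree for all $i\in T_h$. The nearest potential game replaces each of these increments by
\[
\frac1{w(T_h)}\sum_{j\in T_h}w_j\Delta_Ju_j .
\]
It leaves the mean payoffs and all other increments unchanged.
\end{example}

\begin{example}\label{ex:pd}
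Consider the prisoner's dilemma $u_1=(3,0,4,1)$, $u_2=(3,4,0,1)$, with outcomes in the order $CC,CD,DC,DD$. Use uniform references and unit weights. With simultaneous moves, this is a potential game. Now let player $2$ observe the action of player $1$. At both nodes of player $2$, the increments of $u_1$ and $u_2$ are $(\frac32,-\frac32)$ and $(-\frac12,\frac12)$. So the game is not potential. By Example \ref{ex:pi}, the nearest potential game on the tree is
\[
u_1'=(2,1,3,2),\qquad u_2'=(4,3,1,0).
\]

For comparison, code $C$ and $D$ by $1$ and $-1$, and write the pure strategies as $x$ and $(y_C,y_D)$. Then $\bar u_1-\bar u_2=-2x+y_C+y_D+x(y_C-y_D)$. The projection of \cite{Zhang}, applied to the strategic form, subtracts $\frac12x(y_C-y_D)$ from $\bar u_1$. The result depends on $y_D$ even when player $1$ plays $C$. It is therefore not the strategic form of any game on this tree.
\end{example}

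\section{Conclusion}\label{sec:con}

We have extended the polynomial representation of the five projections and of potential functions in two ways: to arbitrary player weights, and from strategic forms to timeable trees whose information sets are rectangular or, under perfect recall, have independent beliefs. The tree enters only through the $n$ matrices $E_i$, for which we have given explicit formulas.

Commutation of the $E_i$ is the exact condition for the formula to hold for all weights. Our two conditions on information sets imply it, but we have proved a converse only for signal forms. It remains open to describe commutation for general forms directly in terms of the information structure. Forms that are not timeable are also left open, since the proof of Theorem \ref{thm:pot} uses the order of the information sets.

\end{document}
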